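# PAC-Bayesian Policy Evaluation with a 2×2 Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian policy evaluation bounds the value error of a randomized critic by its observed Bellman errors. Tasdighi et al. (2024) state such a bound for Markov-dependent errors, relying on the sharp Hoeffding inequality for Markov chains. We show that their bound is false as printed: it subtracts a stationary variance where only a conditional variance is justified, and it fails with probability one on a four-state example. We prove the bound with this term corrected and all constants unchanged. The proof is self-contained and includes the Markov chain inequality. We round each observation to a random sign, after which the Cauchy–Schwarz inequality reduces each time step to a 2×2 matrix. Its trace and determinant give the sharp constant.

## 1 Introduction

A critic is trained on Bellman errors, but its quality is measured by its distance from the true value function. Connecting the two is difficult because consecutive errors are dependent and the critic is chosen after they are observed. The main result of Tasdighi et al. (2024, Theorem 2) addresses both issues and motivates their PAC-Bayesian Actor-Critic (PBAC) algorithm.

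Their proof combines three lemmas on the Bellman operator, a change of measure, and a concentration theorem quoted from Fan et al. (2021). Nearly all the difficulty lies in the last ingredient. It cannot be bypassed, since the policy evaluation bound at discount zero is itself a sharp Hoeffding inequality (Appendix A.1). The simplest earlier proof of this ingredient that we know is by Kachaiev (2026), and we take it as our benchmark.

We make two contributions. First, we disprove the printed statement, so no proof of it can exist. We repair it by restoring the conditional variance used by Fard et al. (2012). Second, we prove the repaired statement from the inequalities of Jensen, Cauchy–Schwarz, and Markov. The simplification comes from making the observations two-valued *before* analyzing their dependence. This removes both the spectral analysis of Fan et al. and the resolvent analysis of Kachaiev.

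## 2 Background and prior art

### 2.1 Reinforcement learning

Fix a Markov decision process with transition kernel $P$, reward $r(s,a)\in[0,R]$ for some $R>0$, and discount $\gamma\in[0,1)$. Let $\pi$ be a deterministic policy with stationary state distribution $P_\pi$ and action-value function $Q_\pi$. We write $\|\cdot\|_{P_\pi}$ for the $L_2(P_\pi)$ norm. For any function $X$ of a state and an action, $X(s)$ abbreviates $X(s,\pi(s))$.

A *stationary transition* is a pair with $s\sim P_\pi$ and $s'\sim P(\cdot\mid s,\pi(s))$. Put $(Kh)(s)=\mathbb E[h(s')\mid s]$. The Bellman equation reads $Q_\pi=r+\gamma KQ_\pi$. Jensen's inequality and stationarity give $\|Kh\|_{P_\pi}\le\|h\|_{P_\pi}$.

For a critic $X$, define the sample Bellman error, the risk, and the mean conditional variance by

$$
\Delta(X)=r(s)+\gamma X(s')-X(s),\qquad
\widetilde L(X)=\mathbb E\big[\Delta(X)^2\big],\qquad
\Gamma(X)=\mathbb E\big[\operatorname{var}[X(s')\mid s]\big].
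$$

A data set $\mathcal D$ of $n$ transitions gives errors $\Delta_1(X),\dots,\Delta_n(X)$ and the empirical risk $\widehat L_{\mathcal D}(X)=\frac1n\sum_t\Delta_t(X)^2$.

### 2.2 Concentration for Markov chains

Let $\lambda\in[0,1)$ and $\bar\lambda=(1+\lambda)/(1-\lambda)$. We consider Markov chains $Z_1,\dots,Z_n$, possibly time-inhomogeneous, such that

$$
\operatorname{sd}\big[\mathbb E[h(Z_{t+1})\mid Z_t]\big]\le\lambda\operatorname{sd}\big[h(Z_{t+1})\big]
\tag{1}
$$

for all $t<n$ and all bounded measurable $h$, where $\operatorname{sd}$ denotes standard deviation. If the chain has a common marginal and its kernels have norms $\lambda_t<1$ on mean-zero square-integrable functions, then (1) holds with $\lambda=\max_t\lambda_t$.

For such chains, the sharp Hoeffding inequality multiplies the classical variance proxy by $\bar\lambda$. Three approaches to inequalities of this kind are relevant here.

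**(i) Two-state comparison approaches** identify an extremal chain. After work of Kahale (1997) on indicator functions, León and Perron (2004) obtained the factor $\bar\lambda$ for finite reversible chains. They pass to an auxiliary chain that either stays put or resamples, and compare it with a two-state chain by random rounding. Miasojedow (2014) and Fan et al. (2021) extend this route to general state spaces through approximation and spectral arguments.

**(ii) Moment approaches** expand even powers of the sum. Rao (2019) obtains a short proof in this way, but with a larger constant.

**(iii) Resolvent approaches** bound a one-step operator through a scalar criterion. Kachaiev (2026) derives the criterion, shows that its integrand is convex, and reduces it to a quadratic inequality. A separate estimate excludes a pole of the integrand.

We reuse several of these ideas. Our quadratic form $N^2$, our 2×2 matrix, and random rounding appear in León and Perron. Our recursion is a probabilistic form of the operator product bound of Miasojedow and Fan et al. The closing convexity estimate appears in Fan et al. and in Kachaiev. Our contribution is to round on the original chain and then reach the matrix directly, through inequality (7) below.

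### 2.3 PAC-Bayesian analysis

A PAC-Bayes bound holds simultaneously for all posteriors $\rho$, at a cost given by the divergence $\mathrm{KL}(\rho\|\rho_0)$ from a data-independent prior $\rho_0$. We use the standard change of measure behind Catoni-type bounds (Catoni, 2007; Alquier, 2024). Karagulyan and Alquier (2025) apply it to chains with a pseudo-spectral gap.

Fard et al. (2012) give a PAC-Bayes bound for policy evaluation under different mixing assumptions. Our passage from risk to value error is theirs. It combines Bellman contraction with a variance decomposition found in Antos et al. (2008).

## 3 Policy evaluation with PAC-Bayes

### 3.1 The corrected bound

Let $\mathcal H$ be a measurable class of bounded critics, with $(X,s)\mapsto X(s)$ measurable. For a distribution $\rho$ on $\mathcal H$, put $\widehat L_{\mathcal D}(\rho)=\mathbb E_{X\sim\rho}\widehat L_{\mathcal D}(X)$. We spell out the assumptions on which the argument of Tasdighi et al. relies.

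- **(A1)** Every transition in $\mathcal D$ is stationary, and $\Delta(X)^2\le B:=R^2/(1-\gamma)^2$ for every $X\in\mathcal H$. The latter holds whenever critics take values in $[0,R/(1-\gamma)]$.
- **(A2)** For every $X\in\mathcal H$, there is a Markov chain satisfying (1) such that $\Delta_t(X)$ is a measurable function of $Z_t$.

Their Bellman error chain is the case $Z_t=\Delta_t(X)$. All proofs are in Appendix A. The only lemma we need is the Markov chain Hoeffding inequality, due to Fan et al. (2021) for chains with a common marginal.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be a Markov chain satisfying (1). For measurable $f_t$ with values in $[-1,1]$, means $m_t=\mathbb E f_t(Z_t)$, and real numbers $\theta_t$,*

$$
\mathbb E\exp\Big(\sum_{t=1}^n\theta_tf_t(Z_t)\Big)\le\exp\Big(\sum_{t=1}^n\big(\theta_tm_t+\bar\lambda\theta_t^2/2\big)\Big).
$$

Applying it to the squared errors gives the main result.

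**Theorem 1.** *Assume (A1) and (A2). Fix a prior $\rho_0$, a constant $\nu>0$, and $\delta\in(0,1]$. With probability at least $1-\delta$, every posterior $\rho$ satisfies*

$$
\mathbb E_{X\sim\rho}\|Q_\pi-X\|_{P_\pi}^2\le\frac1{(1-\gamma)^2}\left(\widehat L_{\mathcal D}(\rho)+\frac{\nu\bar\lambda B^2}{8n}+\frac{\mathrm{KL}(\rho\|\rho_0)-\log\delta}{\nu}-\gamma^2\,\mathbb E_{X\sim\rho}\Gamma(X)\right).
\tag{2}
$$

### 3.2 Why the correction is necessary

The *printed bound* of Tasdighi et al. is (2) with $\operatorname{var}_{P_\pi}[X]$ in place of $\Gamma(X)$. The proof of their Lemma 1 arrives correctly at $\Gamma(X)$ and then equates the two quantities. However, the law of total variance gives

$$
\Gamma(X)=\operatorname{var}_{P_\pi}[X]-\operatorname{var}_{P_\pi}[KX].
\tag{3}
$$

Dropping the last term makes the theorem itself false.

**Proposition 1.** *For every $\gamma\in(0,1)$, $\nu>0$, and $\delta\in(0,1)$, there are a four-state decision process, a sample size $n$, and a choice of $\rho=\rho_0$ such that the Bellman errors are i.i.d., (A1) and (A2) hold, and the printed bound fails with probability one.*

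## 4 Comparison with earlier proofs

Table 1 compares the routes to the concentration inequality. Its first and last rows express closely related ideas in different forms. The gain is in the middle row, which is the main work of both earlier proofs. Here it takes the two inequalities (4) and (7), with no limit, inverse, or pole to control.

**Table 1.** *Steps in three proofs of the sharp Hoeffding inequality for Markov chains.*

| Step | Fan et al. (2021) | Kachaiev (2026) | This paper |
|---|---|---|---|
| Isolate one time step | Product of operator norms | Factorization through operator square roots | Covariance bound |
| Reduce to two values | Simple-function approximation, essential spectrum, asymptotic cumulants, convex ordering | Resolvent criterion, convexity of its integrand, exclusion of the pole | Jensen and Cauchy–Schwarz |
| Extract $\bar\lambda$ | Eigenvalue calculation, Hoeffding's lemma | Quadratic inequality, Hoeffding's lemma | Trace and determinant, Hoeffding's lemma |

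No generality is lost. Lemma 1 covers general state spaces, nonreversible and time-varying kernels, and time-varying functions with different ranges.

## 5 Conclusion

The policy evaluation bound of Tasdighi et al. holds with its original constants once the variance term is corrected, and the entire argument is elementary. Like the original, the result concerns a fixed policy and a data-independent prior, and its variance term depends on the unknown dynamics. The counterexample affects the theoretical motivation for the variance regularizer in PBAC. It says nothing about that algorithm's reported empirical performance.

# Appendix

## A Proofs and derivations

We prove the lemma, then the theorem, and finally give the counterexample.

**Proof of Lemma 1.**

*Rounding.* Take i.i.d. variables $U_t$, uniform on $[-1,1]$ and independent of the chain. Set $\sigma_t=1$ if $U_t\le f_t(Z_t)$, and $\sigma_t=-1$ otherwise. Given the chain, $\sigma_t$ has mean $f_t(Z_t)$. Define the positive bounded variables

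$$
V_t=\mathbb E\big[e^{\sum_{j>t}\theta_j\sigma_j}\,\big|\,Z_t\big],\qquad Y_t=e^{\theta_t\sigma_t}V_t,\qquad Y_{n+1}=1.
$$

Jensen's inequality, conditionally on the chain, gives

$$
\mathbb E\,e^{\sum_t\theta_tf_t(Z_t)}\le\mathbb E\,e^{\sum_t\theta_t\sigma_t}=\mathbb EY_1.
\tag{4}
$$

We track the quantity $N(Y)\ge0$ defined by

$$
N(Y)^2=(\mathbb EY)^2+\lambda\operatorname{var}[Y]=\lambda\,\mathbb E[Y^2]+(1-\lambda)(\mathbb EY)^2.
$$

Since $\mathbb EY_1\le N(Y_1)$ and $N(Y_{n+1})=1$, it suffices to prove, for each $t\le n$, that

$$
N(Y_t)\le e^{\theta_tm_t+\bar\lambda\theta_t^2/2}\,N(Y_{t+1}).
\tag{5}
$$

*One time step.* For $t<n$, the Markov property gives $V_t=\mathbb E\big[\mathbb E[Y_{t+1}\mid Z_{t+1}]\,\big|\,Z_t\big]$. Conditioning does not increase variance, so (1) yields $\operatorname{sd}[V_t]\le\lambda\operatorname{sd}[Y_{t+1}]$. Also $\mathbb EV_t=\mathbb EY_{t+1}$. Both facts are trivial for $t=n$. Applying Cauchy–Schwarz to the covariance, and then in $\mathbb R^2$, we get

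$$
\mathbb E[Y_tV_t]\le\mathbb EY_t\,\mathbb EY_{t+1}+\lambda\operatorname{sd}[Y_t]\operatorname{sd}[Y_{t+1}]\le N(Y_t)N(Y_{t+1}).
\tag{6}
$$

Write $\theta=\theta_t$, $m=m_t$, and $p_\pm=\mathbb P(\sigma_t=\pm1)=(1\pm m)/2$. Define two vectors in $\mathbb R^2$ and a symmetric matrix by

$$
x_\pm=\sqrt{\mathbb E[Y_tV_t\mathbf 1_{\sigma_t=\pm1}]},\qquad
b_\pm=\sqrt{p_\pm e^{\pm\theta}},\qquad
M=\lambda\begin{pmatrix}e^\theta&0\\0&e^{-\theta}\end{pmatrix}+(1-\lambda)\,bb^\top.
$$

Then $\mathbb E[Y_t^2\mathbf 1_{\sigma_t=\pm1}]=e^{\pm\theta}x_\pm^2$. Cauchy–Schwarz on each of the two events gives $\mathbb EY_t\le b^\top x$. If $\kappa>0$ is the larger eigenvalue of $M$, it follows that

$$
N(Y_t)^2\le x^\top Mx\le\kappa\,(x_+^2+x_-^2)=\kappa\,\mathbb E[Y_tV_t].
\tag{7}
$$

Together, (6) and (7) give $N(Y_t)\le\kappa N(Y_{t+1})$.

*The eigenvalue.* From $p_++p_-=1$ and $p_+-p_-=m$, we find

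$$
\det M=\lambda^2+\lambda(1-\lambda)=\lambda,\qquad
\operatorname{tr}M=(1+\lambda)\cosh\theta+(1-\lambda)m\sinh\theta.
$$

The other eigenvalue is therefore $\lambda/\kappa$. With $c=m/\bar\lambda\in[-1,1]$,

$$
\begin{aligned}
\kappa^{1/\bar\lambda}
&\le\frac{\kappa+\lambda\kappa^{-1}}{1+\lambda}&&\textit{(weighted AM–GM)}\\
&=\cosh\theta+c\sinh\theta&&\textit{(trace)}\\
&\le e^{c\theta+\theta^2/2}.
\end{aligned}
$$

The last step is Hoeffding's lemma for a sign. It holds because $\psi(\theta)=\log(\cosh\theta+c\sinh\theta)$ satisfies $\psi(0)=0$, $\psi'(0)=c$, and $\psi''=1-(\psi')^2\le1$. Raising both sides to the power $\bar\lambda$ proves (5). ∎

**Proof of Theorem 1.**

Fix $X$ and put $d=X-Q_\pi$. Given $s$, the error $\Delta(X)$ has mean $\gamma(Kd)(s)-d(s)$ and variance $\gamma^2\operatorname{var}[X(s')\mid s]$. Since $\|Kd\|_{P_\pi}\le\|d\|_{P_\pi}$,

$$
\widetilde L(X)=\|d-\gamma Kd\|_{P_\pi}^2+\gamma^2\Gamma(X)\ge(1-\gamma)^2\|d\|_{P_\pi}^2+\gamma^2\Gamma(X).
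\tag{8}
$$

Apply Lemma 1 with $f_t(Z_t)=1-2\Delta_t(X)^2/B$ and $\theta_t=\nu B/(2n)$. By (A1), $m_t=1-2\widetilde L(X)/B$. Hence $\mathbb E_{\mathcal D}\,e^{\phi(X)}\le1$, where

$$
\phi(X)=\nu\big(\widetilde L(X)-\widehat L_{\mathcal D}(X)\big)-\frac{\nu^2\bar\lambda B^2}{8n}.
$$

By Tonelli's theorem and Markov's inequality, $\mathbb E_{\rho_0}e^\phi\le1/\delta$ with probability at least $1-\delta$. This event does not depend on $\rho$. On it, take any $\rho$ with finite divergence from $\rho_0$, since (2) is trivial otherwise. With $w=\mathrm d\rho/\mathrm d\rho_0$, Jensen's inequality gives

$$
\mathbb E_\rho\phi-\mathrm{KL}(\rho\|\rho_0)=\mathbb E_\rho\log\frac{e^\phi}{w}\le\log\mathbb E_{\rho_0}e^\phi\le-\log\delta.
$$

Dividing by $\nu$ and inserting (8) proves (2). ∎

**Proof of Proposition 1.**

Take one action and states $(y,z)\in\{0,1\}^2$. State $(y,z)$ pays $Ry$ and moves to $(z,\xi)$, where $\xi$ is a fresh fair bit. The chain is irreducible and aperiodic, and $P_\pi$ is uniform. Summing the expected discounted rewards gives

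$$
Q_\pi(y,z)=R\Big(y+\gamma z+\frac{\gamma^2}{2(1-\gamma)}\Big),\qquad
\Delta(Q_\pi)=R\gamma^2\Big(\xi-\frac12\Big).
$$

Let $\mathcal D$ be a stationary trajectory, let $\mathcal H=\{Q_\pi\}$, and let $\rho=\rho_0$ be the point mass at $Q_\pi$. The errors are i.i.d., and (A1) and (A2) hold with $\lambda=0$. Moreover, on every sample,

$$
\widehat L_{\mathcal D}(\rho)=\frac{R^2\gamma^4}{4},\qquad
\operatorname{var}_{P_\pi}[Q_\pi]=\frac{R^2(1+\gamma^2)}4.
$$

The value error and the divergence are both zero, so the printed bound asserts

$$
0\le\frac{\nu B^2}{8n}+\frac{\log(1/\delta)}\nu-\frac{\gamma^2R^2}4.
$$

Choose $R$ so that the last two terms have a negative sum, and then choose $n$ large. The assertion is then false on every sample. ∎

For instance, $\gamma=1/2$, $R=8$, $\nu=1$, $\delta=0.05$, and $n=10^4$ give a right-hand side of $0.8192+\log20-4<-0.18$. The same calculation applies to independently sampled transitions, for which (A2) holds for every class of critics.

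### A.1 Discussion on the bound

(i) *Recovering the stationary variance.* By (3), the bound (2) coincides with the printed bound when $KX$ is $P_\pi$-almost surely constant for $\rho$-almost every $X$. For $\gamma>0$, this is exactly when Lemma 1 of Tasdighi et al. is correct. More generally, let $\beta$ be the norm of $K$ on mean-zero functions. Then $\Gamma(X)\ge(1-\beta^2)\operatorname{var}_{P_\pi}[X]$, so the printed bound holds after its variance term is multiplied by $1-\beta^2$.

(ii) *The concentration inequality is unavoidable.* Take a stationary state chain satisfying (1) and a function $g$ with values in $[0,B]$. Set $\gamma=0$, $r=\sqrt g$, and $\mathcal H=\{0\}$. For $\delta<1$ and the best $\nu$, Theorem 1 states that, with probability at least $1-\delta$,

$$
\mathbb E_{P_\pi}g-\frac1n\sum_{t=1}^n g(s_t)\le B\sqrt{\frac{\bar\lambda\log(1/\delta)}{2n}}.
$$

This is the sharp Hoeffding tail bound for Markov chains.

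(iii) *Errors that are not Markov.* Suppose that $\mathcal D$ is one stationary trajectory, (A1) holds, and $\beta<1$. The pairs $(s_t,s_{t+1})$ with odd $t$ form a chain satisfying (1) with constant $\beta$, as do those with even $t$. Separate the two sums in the exponent by Cauchy–Schwarz, and apply Lemma 1 to each with $\theta_t$ doubled. The proof of Theorem 1 then gives (2) without (A2), with $\bar\lambda$ replaced by $2(1+\beta)/(1-\beta)$.
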